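# The Optimal Trade-off between Rounds and Queries for Estimating the Number of Defective Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, the worst-case number of queries that a randomized $r$-round group testing algorithm needs to estimate the number of defectives among $n$ items within a factor $1+\varepsilon$ with failure probability $\delta$. The result holds for every $r$, for bounded $\varepsilon$, and for $\delta\le 1/4$ with $\varepsilon^{-2}\log(1/\delta)\le\sqrt n$. For a constant factor and $\delta=1/n$ the answer is $\Theta\big((\log n)^{1+1/(2^r-1)}\big)$. In that case $O(\log n)$ queries are possible with $\log\log\log n+O(1)$ rounds, and require $\log\log\log n-O(1)$ rounds.

**Keywords and phrases** Group Testing, Estimation, Defective Items, Rounds of Adaptivity

## 1 Introduction

In group testing, a set $X$ of $n$ *items* has an unknown subset $I$ of *defective items*. A *query* is a set $Q\subseteq X$, and its answer tells whether $Q$ meets $I$. The model goes back to Dorfman [11]. Often only the number $d=|I|$ is wanted, as in measuring infection rates [16] or counting RFID tags [7]. To *$\lambda$-estimate* $d$ is to output an integer $D$ with $d\le D\le\lambda d$. We write $\lambda=1+\varepsilon$, and $\delta$ denotes the failure probability.

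A *non-adaptive* algorithm asks all its queries in one round. Building on [10, 12], Bshouty [1] gave one that asks $O(\log(1/\delta)\log n)$ queries for constant $\lambda$. Damaschke and Sheikh Muhammad [9] conjectured that $\Omega(\log n)$ queries are necessary. The bound $\Omega(\log n/\log\log n)$ was proved in [1, 15] and improved in [2]. The conjecture was settled by Bshouty, Cheung, Harcos, Hatami and Ostuni [5, 6].

An *adaptive* algorithm may wait for each answer before it chooses the next query. Then $O(\log\log n+\varepsilon^{-2}\log(1/\delta))$ queries suffice [4, 12]. The lower bounds in [4] are $\log\log d-1$ and, for a range of $\delta$, $\Omega(\varepsilon^{-1}\log(1/\delta))$.

So the cost of confidence multiplies the cost of the search in the algorithm of [1], while under full adaptivity the two costs add. In this paper we ask how far the bound of [1] can be improved with a second round, or with $r$ rounds. For constant $\lambda$ and $r$, a multiway search with majority votes asks $O(\log(1/\delta)(\log n)^{1/r})$ queries. The nested sets used in [4, Theorem 4] give the lower bound $\Omega((\log n)^{1/r})$. These bounds match only for constant $\delta$. We show that for small $\delta$ and $r\ge2$ neither is the truth.

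Let $L=\log n$ and $\ell=\log(1/\delta)$. With the convention $0^0=1$, define for $1\le j\le r$

$$
T_j=\Big(L\,\ell^{\,2^j-1}\,\varepsilon^{-2^j}\,(r-j)^{r-j}\Big)^{1/(2^j-1+r-j)},\qquad
T=\max\{\varepsilon^{-2}\ell,\ T_1,\dots,T_r\}. \tag{1}
$$

Suppose that $\varepsilon$ is at most a constant, $\delta\le1/4$ and $\varepsilon^{-2}\ell\le\sqrt n$. We prove that for $r\le\log L$ the optimal worst-case number of queries of a randomized $r$-round algorithm is $\Theta(T)$. The hidden constants do not depend on $r$, $\varepsilon$ or $\delta$. For larger $r$ the optimum is $\Theta(\log L+\varepsilon^{-2}\ell)$. For constant $\lambda$ this gives the following orders of growth.

| Rounds | General $\delta$ | $\delta=1/4$ | $\delta=1/n$ |
|---|---|---|---|
| $1$ | $\ell L$ | $L$ | $L^2$ |
| $2$ | $(\ell L)^{1/2}+\ell L^{1/3}$ | $L^{1/2}$ | $L^{4/3}$ |
| $3$ | $(\ell L)^{1/3}+(\ell^3L)^{1/4}+\ell L^{1/7}$ | $L^{1/3}$ | $L^{8/7}$ |
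| $r\le\log L$ | $T$ | $rL^{1/r}$ | $L^{1+1/(2^r-1)}$ |

To come within a constant factor of the adaptive optimum thus takes $\Theta(\log\log n)$ rounds when $\delta=1/4$, but only $\log\log\log n\pm O(1)$ rounds when $\delta=1/n$. The one-round case and the fully adaptive case are included, and the first shows that the algorithm of [1] is optimal also in $\delta$. Our subject is the range between them, where we know of no earlier tight bound for non-constant $\delta$.

The lower bound allows arbitrary overlapping queries and adaptively chosen round sizes. Its main tool is an adversary that overstates $\log d$, by less in each successive round, while it remains consistent with a single defective set. Several ingredients come from earlier work. Choosing the scale of $d$ at random, and charging each query only to nearby scales, follows [5, 6]; see also [3]. The change of measure is the standard one of sequential testing, as in [13]. That a random query of the wrong scale rarely misleads is used in [12]. Our algorithm decodes by counting positive answers, like the coupon estimator of Lang [14]. The exponent $1/(2^r-1)$ comes from a squaring recursion similar to the one in Valiant's parallel maximum algorithm [17].

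Section 2 contains definitions and preliminary results. Section 3 introduces the hard distributions and gives a bound for any number of rounds. Section 4 proves the lower bound for $r$ rounds, and Section 5 gives the matching algorithm.

## 2 Preliminary Results

Let $X=[n]$. The oracle $\mathcal O_I$ answers a query $Q$ with $1$ if $Q\cap I\ne\emptyset$ and with $0$ otherwise. An *$r$-round algorithm* has a random seed $\sigma$. In each round it submits a list of queries, possibly empty, that is determined by $\sigma$ and the answers of the earlier rounds. It *asks $m$ queries* if the total length of the lists never exceeds $m$. It is a *$(\lambda,\delta)$-estimator* if, for every $I$, its output satisfies $|I|\le D\le\lambda|I|$ with probability at least $1-\delta$. Running time is not restricted. We write $\log$ for the logarithm to base $2$.

Fix a constant $\varepsilon_0\ge1$. Throughout we assume

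$$
0<\varepsilon\le\varepsilon_0,\qquad \lambda=1+\varepsilon,\qquad 0<\delta\le 1/4,\qquad \varepsilon^{-2}\ell\le\sqrt n, \tag{2}
$$

and that $n$ is large enough in terms of $\varepsilon_0$. All hidden constants depend only on $\varepsilon_0$.

Put $N_j=2^j-1+r-j$, and note that $N_j\ge r$. The exponent of $1/\varepsilon$ in $T_j$ is at most $2$. Hence replacing a constant $\varepsilon$ by $1$ changes $T$ by only a constant factor. The next lemma evaluates $T$ in the special cases mentioned in the introduction.

▶ **Lemma 1.** *Let $\varepsilon\le1$ and $r\le\log L$.*

1. *$r\le \frac r2L^{1/r}\le T\le L^{1/r}\max\{r,\varepsilon^{-2}\ell\}$. In particular, $T=\Theta(\log L+\varepsilon^{-2}\ell)$ for $r=\lfloor\log L\rfloor$.*
2. *If $\varepsilon=1$ and $\ell\ge L$, then $T=\ell L^{1/(2^r-1)}$.*

**Proof.** We have $L^{1/r}\ge2$ and $(r-1)^{r-1}\ge(r/2)^r$, so $T_1\ge\frac r2L^{1/r}\ge r$. Since $2^j\le2(2^j-1)$, we also have $T_j^{N_j}\le L\max\{r,\varepsilon^{-2}\ell\}^{N_j}$. This proves item 1.

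In item 2 the stated value is $T_r$, which is at least $\ell$. If $s=r-j\ge1$, then $Ls^s\le \ell(2s)^{s-1}\le\ell^s$, and so $T_j\le\ell$. ◀

Let $\mathrm{KL}$ denote relative entropy in nats, and let $\mathrm{kl}(p,q)$ be the relative entropy between bits of means $p$ and $q$. We use the inequalities

$$
\begin{aligned}
\mathrm{kl}(p,q)&\le p\ln(p/q) &&\text{if } 0<q\le p,\\
\mathrm{kl}(0,q)&\le 2q &&\text{if } q\le 1/2,\\
\mathrm{kl}(p,(1+\gamma)p)&\le 2\gamma^2p &&\text{if } \gamma\ge0 \text{ and } (1+\gamma)p\le 1/2 .
\end{aligned}\tag{3}
$$

The first two follow from the definition. The third follows from $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

We also use the *chain rule* [8] in the following form. Suppose a procedure draws a bounded number of bits, one at a time. Given the past, the next bit has mean $g$ under a distribution $\nu$ and mean $q$ under a distribution $P$. Then $\mathrm{KL}(\nu\|P)=\mathbf E_\nu\sum\mathrm{kl}(g,q)$, where the sum is over the bits drawn.

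▶ **Lemma 2.** *Let $P_0,P_1$ be distributions and $E$ an event with $P_0(\bar E)\le1.2\delta$ and $P_1(E)\le1.2\delta$. Then every distribution $\nu$ satisfies $\max_{b}\mathrm{KL}(\nu\|P_b)\ge\ell/50$.*

**Proof.** Let $\delta'=1.2\delta\le0.3$. One of $\bar E$ and $E$ has $\nu$-probability at least $1/2$, and it has $P_b$-probability at most $\delta'$ for the corresponding $b$. By the data processing inequality,

$$
\mathrm{KL}(\nu\|P_b)\ge\mathrm{kl}(1/2,\delta')=\frac12\ln\frac1{4\delta'(1-\delta')}\ge\max\{0.08,\ 0.34\ell-0.8\}\ge\frac{\ell}{50}.\qquad ◀
$$

## 3 Lower Bound for Any Number of Rounds

In this section and the next, $A$ is a $(\lambda,\delta)$-estimator that asks $m$ queries. We first define two random defective sets that $A$ must tell apart, and a way to reveal them gradually.

**The hard distributions.** Let $K=\lfloor L/6\rfloor$ and $\gamma=24\varepsilon$. For $k\in[K]$ let $p_k=2^kn^{-1/3}$, so that $p_k\le n^{-1/6}$. A *cell* is a pair $(x,k)\in X\times[K]$, and $k$ is its *layer*. Each cell has a value in $\{0,1\}$. We call it *marked* if the value is $1$.

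Choose $\theta\in[K]$ uniformly at random. For $b\in\{0,1\}$, mark the cells independently, using in layer $k$ the probability

$$
q_k=\begin{cases}p_k & k<\theta,\\ (1+b\gamma)\,p_\theta & k=\theta,\\ 2^{\theta-k}p_\theta=4^{\theta-k}p_k & k>\theta.\end{cases}
$$

Let $I$ be the set of items that have a marked cell. Given $\theta$, the items are defective independently, each with the same probability, which we call $\pi_b$. Since $\sum_{k<\theta}q_k\le p_\theta$ and $\sum_{k>\theta}q_k\le p_\theta$, we have $p_\theta\le\pi_0\le3p_\theta$ and

$$
\pi_1-\pi_0=\gamma p_\theta\prod_{k\ne\theta}(1-q_k)\ge\frac{\gamma p_\theta}{2}\ge4\varepsilon\pi_0. \tag{4}
$$

**The reading procedure.** Order the cells by layer, and within a layer by item. We process the queries of $A$ one at a time. Let $F$ be the set of items for which a marked cell has been read so far. A query $Q$ is answered as follows.

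1. If $Q\cap F\neq\emptyset$, answer $1$ and read nothing.
2. Otherwise, read the unread cells of $Q\times[K]$ in order. At the first marked cell, stop and answer $1$. If there is none, answer $0$.

These are exactly the answers of $\mathcal O_I$. No cell is read twice, and each query reads at most one marked cell.

A *run* consists of $\theta$, $\sigma$ and the sequence of values read. It determines all queries, all answers and the output $D$. Let $P_b$ be the distribution of the run.

▶ **Lemma 3.** *Every distribution $\nu$ on runs satisfies $\max_b\mathrm{KL}(\nu\|P_b)\ge\ell/50$.*

**Proof.** Let $\varepsilon'=\min\{\varepsilon,1\}/4$. We have $n\pi_b\ge n^{2/3}$, and (2) gives $\varepsilon^2n^{2/3}\ge\ell n^{1/6}$. By the Chernoff bound, $|I|$ therefore lies in $[(1-\varepsilon')n\pi_b,(1+\varepsilon')n\pi_b]$ except with probability $\delta/5$.

Let $E$ be the event $D\le(1+\varepsilon)(1+\varepsilon')n\pi_0$. Then $P_0(\bar E)\le1.2\delta$. Since $(1-\varepsilon')(1+4\varepsilon)>(1+\varepsilon)(1+\varepsilon')$, inequality (4) gives $P_1(E)\le1.2\delta$. Now apply Lemma 2. ◀

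▶ **Theorem 4.** *Under (2), every $(\lambda,\delta)$-estimator, with any number of rounds, asks $\Omega(\varepsilon^{-2}\ell)$ queries.*

**Proof.** Take $\nu=P_0$. The two distributions differ only in layer $\theta$. By the chain rule and (3), $\mathrm{KL}(P_0\|P_1)$ is at most $2\gamma^2$ times the expectation under $P_0$ of $p_\theta$ times the number of cells read in layer $\theta$. This expectation equals the expected number of marked cells read in that layer, which is at most $m$. Lemma 3 gives $2\gamma^2m\ge\ell/50$. ◀

## 4 Lower Bound for $r$-Round Algorithms

We first describe the idea, for constant $\varepsilon$. Suppose the algorithm has located $\theta$ in a window of $W$ layers and asks $m$ queries. An adversary cuts the window into blocks of $u$ layers and answers as if $\theta$ were at the top of its block. To do so it must plant defective items in some small queries. About $mu/W$ queries are affected, and each planted item costs $O(u)$ in relative entropy. With a budget of order $\ell$, the adversary can therefore leave a window of size $u\approx\sqrt{\ell W/m}$. It can also answer truthfully, which leaves a window of size about $W/m$. The term $T_j$ comes from using the truthful strategy in the first $r-j$ rounds and the other strategy in the next $j-1$.

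The difficulty is that planted items stay defective, and later queries can be aimed at them. The reading procedure handles this. Each planted item is paid for once, when its cell is read.

▶ **Theorem 5.** *Under (2), every $r$-round $(\lambda,\delta)$-estimator asks $\Omega(\log L)$ queries. If $r\le\log L$, it asks $\Omega(T)$ queries.*

**Proof.** Fix $j\in[r]$. Let $\Lambda$ be a large constant, to be chosen later. By Theorem 4 we can take it large enough that $\Lambda m/\ell\ge1$ and $\varepsilon^2\Lambda m/\ell\ge1$. Define the positive integers

$$
y=\lceil\Lambda m/\ell\rceil,\qquad u_1=\lceil\varepsilon^2y\rceil,\qquad u_{i+1}=2^i\,y\,u_i^2\quad(i\ge1).
$$

Then $u_i$ divides $u_{i+1}$, and

$$
m\varepsilon^2\le\frac{\ell}{\Lambda}\,u_1,\qquad m\,u_i^2\le\frac{\ell}{\Lambda}\,2^{-i}u_{i+1}. \tag{5}
$$

The quantity $2^{i+1}yu_i$ is squared when $i$ increases by one, and for $i=1$ it is at most $8\varepsilon^2y^2$. Hence

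$$
u_j\le\frac{(8\varepsilon^2y^2)^{2^{j-1}}}{y}\le\varepsilon^{2^j}\Big(\frac{16\Lambda m}{\ell}\Big)^{2^j-1}. \tag{6}
$$

Let $B=(1+m/(r-j))^{r-j}$, with $B=1$ if $j=r$.

**The adversary.** Choose $\theta$ and $\sigma$ as before. Independently, draw a table of independent bits $\xi(x,k)$ with means $p_k$. Round $\rho$ has a *cutoff* $t_\rho\ge\theta$, defined by

$$
t_{r-i}=u_i\lceil\theta/u_i\rceil\quad\text{for }1\le i\le j-1,\qquad t_\rho=\theta\quad\text{for }\rho\le r-j\text{ and for }\rho=r .
$$

Run the reading procedure. A cell $(x,k)$ that is read in round $\rho$ receives the value

- $\xi(x,k)$, if $k\le t_\rho$;
- $0$, if $k>t_\rho$ and $\rho<r$;
- a fresh random bit of mean $q_k$, if $k>t_\rho$ and $\rho=r$.

In the last case $k>\theta$, so $q_k$ does not depend on $b$. The answers are always those of $\mathcal O_F$ for the final set $F$. Let $\nu$ be the distribution of this run. Let $Y_\rho(k)$ be the number of marked cells of layer $k$ that are read in round $\rho$, and define

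$$
\mathrm{cost}(\theta)=\varepsilon^2Y_r(\theta)+\sum_{\rho<r}\ \sum_{k=\theta}^{t_\rho}(k-\theta+1)\,Y_\rho(k),
$$

where $Y_\rho(k)=0$ for $k>K$.

▷ **Claim 6.** There is a constant $C_1$, independent of $\Lambda$, such that $\mathrm{KL}(\nu\|P_b)\le C_1\mathbf E_\nu[\mathrm{cost}(\theta)]$ for $b=0,1$.

*Proof.* The pair $(\theta,\sigma)$ has the same distribution under $\nu$ and $P_b$, so we may condition on it. The cutoffs are then fixed. When a cell $(x,k)$ is read, the run so far has not depended on $\xi(x,k)$. So for $k\le t_\rho$, a cell of layer $k$ read in round $\rho$ has conditional mean $p_k$. Consequently, $p_k$ times the expected number of such cells equals $\mathbf E[Y_\rho(k)]$.

We apply the chain rule and (3), and group the cells read as follows.

- Cells with $k<\theta$ contribute $0$. So do cells with $k>\theta$ that are read in round $r$.
- A cell with $k=\theta$ contributes at most $2\gamma^2p_\theta$. The total is at most $2\gamma^2\sum_{\rho\le r}\mathbf E[Y_\rho(\theta)]$.
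- A cell with $\theta<k\le t_\rho$ contributes at most $p_k\ln4^{k-\theta}\le2(k-\theta)p_k$. The total is at most $2\sum_{\rho<r}\sum_{\theta<k\le t_\rho}(k-\theta)\mathbf E[Y_\rho(k)]$.
- A cell $(x,k)$ with $k>t_\rho$ and $\rho<r$ contributes at most $2q_k$. For one item $x$, these contributions sum to at most $2p_\theta$. The cells of an item are read in increasing order of layer, so if any such cell of $x$ is read, then $(x,\theta)$ is also read before round $r$. The total is therefore at most $2\sum_{\rho<r}\mathbf E[Y_\rho(\theta)]$.

Since $\gamma=24\varepsilon\le24\varepsilon_0$, the claim follows. ◁

We now fix $\sigma$, $\xi$ and the fresh bits, and let $\theta$ vary. The *state* at the start of a round is the list of cells read so far, with their values. It determines the queries of that round. The *lead* of such a query $Q$ is the first cell of $Q\times[K]$ that is unread in this state and has $\xi=1$, if there is one. The lead depends only on the state, $Q$ and $\xi$.

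▷ **Claim 7.** Suppose a round starts in a given state and has cutoff $t$.

1. If a query reads a marked cell in a layer at most $t$, that cell is its lead.
2. If the round is not the last, the state at its end depends on $t$ only through the set of queries whose lead lies in a layer at most $t$.

*Proof.* Consider the moment at which $Q$ is processed. If $Q$ meets $F$, nothing is read. Otherwise every cell of $Q\times[K]$ read so far has value $0$.

Suppose the lead of $Q$ lies in a layer at most $t$. It is still unread, because reading it in this round would have given the value $1$. All unread cells of $Q\times[K]$ that precede it receive the value $0$. So the reading stops exactly at the lead.

Suppose instead that $Q$ has no lead, or that its lead lies above layer $t$. Then all its unread cells in layers at most $t$ receive the value $0$. If the round is not the last, so do its other unread cells.

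This proves item 1. Item 2 follows by induction over the queries of the round. ◁

▷ **Claim 8.** $\displaystyle\sum_{\theta=1}^K\mathrm{cost}(\theta)\le B+\frac{2\ell}{\Lambda}(Bu_j+K)$.

*Proof.* **The first $r-j$ rounds.** In these rounds the cutoff is $\theta$. We build a tree of depth $r-j$ whose nodes are intervals of values of $\theta$. The root is $[K]$. All values of $\theta$ in a node $J$ of depth $\rho-1$ lead to the same state at the start of round $\rho$. Let $m_J$ be the number of queries asked in that state. By Claim 7(2), $J$ splits into at most $m_J+1$ intervals, each with a common state at the end of the round. These are the children of $J$.

Let $S=1+\sum_Jm_J$, where the sum is over the internal nodes. The tree has at most $S$ leaves. Along every path the numbers $m_J$ sum to at most $m$. We show by induction that any such tree of depth $s$ has $S\le(1+m/s)^s$, read as $1$ for $s=0$. Suppose the root has $a$ queries, and let $B'$ be the bound for depth $s-1$ and budget $m-a$. Then

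$$
S\le1+a+(a+1)(B'-1)=(a+1)B'\le(1+m/s)^s
$$

by the inequality of arithmetic and geometric means. Thus $S\le B$.

By Claim 7(1), a query at an internal node contributes to $\mathrm{cost}(\theta)$ only when $\theta$ is the layer of its lead, and then it contributes at most $1$. So the first $r-j$ rounds contribute at most $B$ to the sum.

**Round $r-i$, for $0\le i\le j-1$.** Cut the leaves of the tree after each multiple of $u_{i+1}$. This gives at most $B+K/u_{i+1}$ intervals. The cutoffs of rounds $r-j+1,\dots,r-i-1$ are constant on each interval, because $u_{i+1}$ divides $u_{i+2},\dots,u_{j-1}$. Hence the state at the start of round $r-i$ is constant on each interval, and so are the queries of that round and their leads.

Fix one interval and one of its at most $m$ queries. If the query has no lead, it contributes nothing, by Claim 7(1). Otherwise let $k$ be the layer of the lead.

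- If $i=0$, the query contributes at most $\varepsilon^2$, and only for $\theta=k$.
- If $i\ge1$, it contributes at most $k-\theta+1$, and only when $\theta\le k\le t_{r-i}<\theta+u_i$. Summed over $\theta$, this is at most $1+2+\dots+u_i\le u_i^2$.

By (5), in both cases round $r-i$ contributes at most

$$
\Big(B+\frac K{u_{i+1}}\Big)\frac{\ell}{\Lambda}\,2^{-i}u_{i+1}\le\frac\ell\Lambda\,2^{-i}(Bu_j+K).
$$

Summing over $i$ proves the claim. ◁

We can now finish the proof. Choose $\Lambda\ge200C_1$. Since $\theta$ is uniform and independent of $\sigma$ and $\xi$, Lemma 3 and Claims 6 and 8 give

$$
\frac{K\ell}{50}\le C_1B+\frac{\ell}{100}(Bu_j+K).
$$

Hence $K\le(50C_1+1)Bu_j$. Using (6) and $K\ge L/7$, we obtain constants $C_2,C_3\ge1$ such that, for every $j\in[r]$,

$$
L\le C_2\,B\,\varepsilon^{2^j}\Big(\frac{C_3m}{\ell}\Big)^{2^j-1}. \tag{7}
$$

Take $j=1$ and use $B\le e^m$. Then $L=O(me^m)$, so $m\ge\frac12\log L$ for large $n$. This is the first assertion.

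Now let $r\le\log L$. Then $r\le2m$, so $B\le(3m/(r-j))^{r-j}$. Substituting in (7) gives

$$
T_j^{N_j}=L\,\ell^{\,2^j-1}\varepsilon^{-2^j}(r-j)^{r-j}\le C_2\big(\max\{3,C_3\}\,m\big)^{N_j}.
$$

Since $N_j\ge1$, we get $m=\Omega(T_j)$ with a constant independent of $j$ and $r$. Together with Theorem 4, this gives $m=\Omega(T)$. ◀

The proof uses the worst-case bound on the number of queries in Claim 8, for runs that are atypical under $P_0$ and $P_1$. Theorem 5 makes no claim about the expected number of queries.

## 5 Upper Bound

In this section we prove that the lower bound is attained.

▶ **Theorem 9.** *Under (2), for every $r\le\log L$ there is an $r$-round $(\lambda,\delta)$-estimator that asks $O(T)$ queries. The number of queries in each round is fixed in advance.*

We may assume $\varepsilon\le1$. The query $X$, added to the first round, detects the case $d=0$. So let $d\ge1$ and $z=\log d$.

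For a real number $v$, a *$v$-query* contains each item independently with probability $1-\exp(-2^{-v})$. Its answer is $0$ with probability $\exp(-2^{z-v})$. Call the answer *wrong* if it is $0$ and $v\le z$, or if it is $1$ and $v>z$. Since $e^{-t}\le1/t$ and $1-e^{-t}\le t$ for $t>0$,

$$
\mathbf{Pr}[\text{the answer is wrong}]\le2^{-|v-z|}. \tag{8}
$$

All queries below are drawn independently. The first lemma narrows an interval that contains $z$. Its essential feature is the factor $1/w^2$ in the cost of confidence.

▶ **Lemma 10.** *Let $w\ge1$ and $0<\eta<1$, and suppose $z\in[a,a+W]$. One round of at most*

$$
\frac Ww+\frac{W\log(1/\eta)}{w^2}
$$

*queries finds an interval of length $30w$ that contains $z$ with probability at least $1-\eta$.*

**Proof.** Let $h=\min\{w,\ w^2/\log(1/\eta)\}$. Ask one $v_i$-query for each $v_i=a+ih$, $1\le i\le\lfloor W/h\rfloor$. Let $S$ be the number of answers $1$, and let $\hat z=a+hS$. If $Z$ answers are wrong, then $|\hat z-z|\le h(Z+1)$.

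The function $f(s)=\log(1+2^{w-s})$ is decreasing. It satisfies $f(0)\le w+1$ and $\int_0^\infty f\le w^2/2+w+3$. By (8), treating the two sides of $z$ separately,

$$
\log\mathbf E\big[2^{wZ}\big]\le\sum_if(|v_i-z|)\le2\Big(w+1+\frac{w^2/2+w+3}{h}\Big)\le\frac{13w^2}h .
$$

Markov's inequality gives $\mathbf{Pr}[Z\ge14w/h]\le2^{-w^2/h}\le\eta$. Outside this event, $|\hat z-z|\le15w$. ◀

The second lemma is used in the last round. For constant $\varepsilon$ it is essentially Lemma 9 of [1].

▶ **Lemma 11.** *Let $W\ge1$ and $0<\eta\le1/2$, and suppose $z\in[a,a+W]$. One round of $O(W\varepsilon^{-2}\log(1/\eta))$ queries $\lambda$-estimates $d$ with probability at least $1-\eta$.*

**Proof.** Let $\beta=\frac12\log(1+\varepsilon)$, so that $\varepsilon/2\le\beta\le1/2$. Let $M=\lceil300\beta^{-2}\ln(2/\eta)\rceil$. Ask one $v_i$-query for each $v_i=a-1+i/M$, $0\le i\le\lceil(W+3)M\rceil$. The number $S$ of answers $1$ has mean $\varphi(z)$, where

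$$
\varphi(s)=\sum_i\big(1-\exp(-2^{s-v_i})\big)
$$

is strictly increasing. For $s\in[a-1,a+W+1]$, at least $M$ of the $v_i$ lie in $[s,s+1]$, and each of them contributes at least $1/5$ to $\varphi'(s)$. Thus $\varphi'(s)\ge M/5$ on this interval.

By (8), $\mathbf{Var}[S]\le\sum_i2^{-|v_i-z|}\le5M$. Bernstein's inequality gives

$$
\mathbf{Pr}\big[|S-\varphi(z)|\ge\beta M/5\big]\le2\exp(-\beta^2M/300)\le\eta .
$$

Outside this event, $\hat z=\varphi^{-1}(S)$ exists and satisfies $|\hat z-z|\le\beta$. Then $D=\lfloor2^{\hat z+\beta}\rfloor$ satisfies $d\le D\le2^{2\beta}d=\lambda d$. If $\hat z$ does not exist, the output is arbitrary. ◀

**Proof of Theorem 9.** Let $m=2T$ and $\alpha=m/\ell$, so that $\alpha\ge2\varepsilon^{-2}$. Define $V_i=\varepsilon^{2^i}\alpha^{2^i-1}$. Then

$$
V_1\ge2,\qquad V_{i+1}=\alpha V_i^2\ge2V_i .
$$

Let $j$ be the least index in $[r]$ with $V_j\ge\ell$, or $j=r$ if there is none. If $j<r$, let $g=m/(r-j)$, which is at least $2$ by Lemma 1. Define

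$$
W_i=30\cdot4^i\,V_i\quad(1\le i\le j),\qquad W_i=g^{\,i-j}\,W_j\quad(j<i\le r).
$$

By (1),

$$
W_r\ge\Big(\frac m{r-j}\Big)^{r-j}V_j=L\Big(\frac m{T_j}\Big)^{N_j}\ge L,
$$

where the first factor is read as $1$ if $j=r$. So $z\in[0,W_r]$.

> **Algorithm 1** Estimate$(r,\varepsilon,\delta)$
>
> 1. Set $J:=[0,W_r]$.
> 2. For $i=r-1,r-2,\dots,1$: apply Lemma 10 to $J$ with $w=W_i/30$ and $\eta=\delta/2^{i+1}$, and replace $J$ by the resulting interval, of length $W_i$.
> 3. Apply Lemma 11 to $J$ with $\eta=\delta/2$, and output the result.

The algorithm has $r$ rounds, and the failure probabilities sum to at most $\delta$. The number of queries in each round depends only on the numbers $W_i$ and on $\varepsilon$ and $\delta$, whether or not an earlier round has failed.

Step 3 asks $O(W_1\varepsilon^{-2}\ell)=O(m)$ queries. Iteration $i$ of step 2 asks

$$
O\Big(\frac{W_{i+1}}{W_i}+(\ell+i)\frac{W_{i+1}}{W_i^2}\Big)
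$$

queries.

For $i<j$ this is $O(\alpha V_i+(\ell+i)\alpha4^{-i})$. The $V_i$ at least double, and they are less than $\ell$ for $i<j$, so $\sum_{i<j}V_i\le2\ell$. These iterations therefore ask $O(\alpha\ell)=O(m)$ queries in total.

Iterations with $i\ge j$ occur only if $j<r$. In that case $V_j\ge\ell$, and so $W_i\ge2^i\ell$. Iteration $i$ asks $O(g+(i+1)2^{-i}g)$ queries, and the total is $O((r-j)g)=O(m)$. ◀

Theorems 5 and 9 give the bound $\Theta(T)$ for $r\le\log L$. For larger $r$, Theorems 4 and 5 give the lower bound $\Omega(\log L+\varepsilon^{-2}\ell)$. By Lemma 1, Algorithm 1 with $\lfloor\log L\rfloor$ rounds attains it.
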